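# Relaxation time of the number of customers in $\mathrm{M}^{\varkappa}|\mathrm{G}^{\delta}|1|\mathrm{B}$ and Cramér's condition

Claude

*Autonomous unpublished manuscript*

**Running head:** Relaxation time of a finite-buffer queue

**Mathematics subject classification:** 60K25; 60K05

**Abstract.** We study the exponential rate $\gamma_B$ at which the number of customers in the $\mathrm{M}^{\varkappa}|\mathrm{G}^{\delta}|1|\mathrm{B}$ system approaches its stationary distribution. Service batches are geometric, and the service time and the arrival batch have exponential moments. For large $B$ the behaviour of $\gamma_B$ depends on whether the service time satisfies Cramér's condition. At critical load, $B^2\gamma_B$ tends to the spectral gap of the reflected Wiener process if the condition holds, and to one quarter of that gap if it fails. In overload, $\gamma_B$ stays bounded away from zero in the first case. In the second it is exponentially small, and we find its exact asymptotics.

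## Introduction

Buffers are usually dimensioned by means of stationary formulae. This is justified only after the system has forgotten its initial state, so one needs to know how long the transient regime lasts.

Kadankov, Kadankova and Veraverbeke [6] expressed the Laplace transforms of the busy period and of the number of customers in $\mathrm{M}^{\varkappa}|\mathrm{G}^{\delta}|1|\mathrm{B}$ through a resolvent sequence. Their Markov description includes the age of the current service, which disappears from their Wiener limits. We ask whether the age also disappears from the *relaxation time* of a large buffer. In particular, does the diffusion approximation predict this time correctly?

Relaxation times for an infinite waiting room are classical, see Cohen [3], Blanc and van Doorn [2], and Janssen and van Leeuwaarden [5]. For a finite room and exponential service the whole spectrum is explicit [11]. Garcia, Brun and Gauchard [4] found the transient distribution for deterministic service. The transient workload of finite-capacity models was studied by Tan and Knessl [12] and by Mandjes, Rutgers and Scheinhardt [8]. We know of no determination of the large-buffer relaxation rate of the queue length for a general service law.

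Two earlier results are close in spirit to ours. Stone [10] used Cramér's condition to obtain exponential convergence in the renewal theorem. Liu and Whitt [7] showed that deterministic service causes long, nearly periodic transients in an overloaded many-server queue.

Let $\rho$ be the load and let (C) denote Cramér's condition. For geometric service batches, and with exponential moments, we prove the following as $B\to\infty$.

| | (C) holds | (C) fails |
|---|---|---|
| $\rho=1$ | $\gamma_B\sim \pi^2\sigma^2/(2B^2)$ | $\gamma_B\sim \pi^2\sigma^2/(8B^2)$ |
| $\rho>1$ | $\liminf\gamma_B>0$ | $\gamma_B\sim Kc^B$ |

The constants $\sigma$, $K$ and $c<1$ are explicit. Every discrete service law violates (C). For all such laws, lattice or not, the diffusion approximation therefore underestimates the critical relaxation time by a factor of four. A discrepancy remains throughout the window $\rho=1+O(1/B)$. For $\rho<1$, under a steepness assumption, $\gamma_B$ has a positive limit whether or not (C) holds.

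Section 1 contains the definitions and two auxiliary lemmas. In Section 2 we relate $\gamma_B$ to the zeros of a determinant, which we compute through the resolvent sequence. Heavy traffic is treated in Section 3, and the case $\rho\ne1$ in Section 4. Section 5 specializes the results to single arrivals and departures.

## 1 Preliminaries and definitions

Batches of size $\varkappa\in\mathbb N$ arrive at Poisson rate $\mu$. The system holds at most $N=B+1$ customers, $B\ge1$, and the part of a batch that does not fit is lost. A service cycle lasts $\eta\in(0,\infty)$. At its end $\delta$ customers leave, or all of them if fewer are present, where
$$\mathbf P[\delta=n]=(1-\lambda)\lambda^{n-1},\qquad n\in\mathbb N,\quad\lambda\in[0,1).$$
The next cycle starts at once if customers remain, and at the next arrival otherwise. All these variables are independent. Put
$$f(s)=\mathbf Ee^{-s\eta},\quad \varphi=\lambda+(1-\lambda)f,\quad a(\theta)=\mathbf E\theta^{\varkappa},\quad k=\mu(a-1),\quad \rho=\mu(1-\lambda)\mathbf E\varkappa\,\mathbf E\eta .$$
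**Throughout the paper** we assume that $a(\theta)<\infty$ for some $\theta>1$, and that
$$\alpha=\sup\{x:\mathbf Ee^{x\eta}<\infty\}>0 .$$

Let $p_{ri}(t)$ be the probability that there are $i$ customers at time $t$, when the system starts with $r$ customers and, if $r\geq1$, a new service cycle. The process regenerates when the system empties, and the regeneration cycle has a density and a finite mean. Hence $p_{ri}(t)$ has a limit $p_i$ [1, Theorem VI.1.2]. The *relaxation rate* is
$$\gamma_B=\sup\{\gamma\ge0:\ p_{ri}(t)-p_i=O(e^{-\gamma t})\text{ as }t\to\infty,\text{ for all }r,i\},$$
and $1/\gamma_B$ is the relaxation time. Cramér's condition is
$$\limsup_{|\omega|\to\infty}|f(i\omega)|<1.\tag{C}$$
It holds if the law of $\eta$ has an absolutely continuous component, and it fails if the law is purely atomic.

Let $\varphi^{-1}$ be the inverse of $\varphi$ on $(-\alpha,\infty)$. On the largest open interval where it is defined, the function
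$$\psi(\theta)=k(\theta)+\varphi^{-1}(\theta)$$
satisfies
$$\psi''>0,\qquad \psi(\lambda+)=\infty,\qquad\psi(1)=0,\qquad\psi'(1)=\frac{\rho-1}{(1-\lambda)\mathbf E\eta}.$$
For $\rho\ge1$ it has a minimum point $\theta_*\le1$. For $\rho<1$ we require the steepness condition

**(S)** $\psi$ attains its minimum at a point $\theta_*$ of this open interval.

In that case $\theta_*>1$. Condition (S) holds if $\eta$ and $\varkappa$ have all exponential moments, and also if $\mu$ is close to its critical value. Set
$$\xi_*=\varphi^{-1}(\theta_*),\qquad \gamma_*=-\psi(\theta_*)=-\xi_*-k(\theta_*),\qquad \sigma_*^2=\theta_*^2\psi''(\theta_*),$$
$$D(s,\theta)=\varphi(s-k(\theta))-\theta .$$
The function $D$ is the denominator in the definition of the resolvent sequence in [6]. The point $-\gamma_*$ is the branch point familiar from infinite-buffer theory [2, 3].

**Lemma 1.**

(i) *Let $\gamma<\gamma_*$. For $\Re s\ge-\gamma$ the function $D(s,\cdot)$ has exactly one zero $c(s)$ in $|\theta|\le\theta_*$. It is simple and holomorphic in $s$, and $|c(s)|\le q\theta_*$ with a constant $q<1$. The function $\tilde D(s,\theta)=D(s,\theta)/(\theta-c(s))$ is bounded away from $0$ and $\infty$ for these $s$ and $\theta$.*

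(ii) *Put $s(z)=-\gamma_*+\sigma_*^2z^2/2$, and let $\theta(z)=\theta_*(1+z+O(z^2))$ be the holomorphic solution of $\psi(\theta(z))=s(z)$. There are $\varepsilon>0$ and $R>R_1>\theta_*$, $R\neq1$, such that for $|z|\le\varepsilon$ the zeros of $D(s(z),\cdot)$ in $|\theta|\le R$ are $\theta(z)$ and $\theta(-z)$, and $|\theta(\pm z)|\le R_1$.*

*Proof.* (i) For $|\theta|\le\theta_*$ we have $\Re(s-k(\theta))\ge-\gamma-k(\theta_*)>\xi_*$. Hence $|\varphi(s-k(\theta))|\le q\theta_*$ with $q<1$, and Rouché's theorem applies. On $|\theta|=\theta_*$ both $|D|$ and $|\theta-c(s)|$ lie between $(1-q)\theta_*$ and $2\theta_*$. It remains to apply the maximum principle to $\tilde D$ and $1/\tilde D$.

(ii) Near $(-\gamma_*,\theta_*)$ the function $D$ equals $\psi(\theta)-s$ times a nonvanishing holomorphic factor. So $\theta_*$ is a double zero of $D(-\gamma_*,\cdot)$. Any zero on $|\theta|=\theta_*$ must satisfy $\Re k(\theta)=k(\theta_*)$, whence $k(\theta)=k(\theta_*)$ and $\theta=\varphi(\xi_*)=\theta_*$. By Hurwitz's theorem there is no zero inside this circle, because $c(s)\to\theta_*$ as $s\downarrow-\gamma_*$. Take $R$ slightly larger than $\theta_*$ and use Rouché's theorem. ∎

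Let $\Pi(t)$ be the number of customers arriving in $[0,t]$, and put $f_j(s)=\mathbf E[e^{-s\eta};\Pi(\eta)=j]$. Then $\sum_j\theta^jf_j(s)=f(s-k(\theta))$ and $f_0(s)=f(s+\mu)$.

**Lemma 2.**

(i) *If (C) holds, then $\sup_{|\omega|\ge\varepsilon}|f(x+i\omega)|<f(x)$ for all $x\ge0$, $\varepsilon>0$.*

(ii) *If (C) fails, there are $\omega_n\to\infty$ such that $\sum_j|f_j(s+i\omega_n)-f_j(s)|\to0$ locally uniformly in $\Re s>-\alpha$.*

*Proof.* The relation $|f(x+i\omega_n')|\to f(x)$ holds if and only if $u_ne^{-i\omega_n'\eta}\to1$ in probability for some numbers $u_n$ of modulus one. This property does not depend on $x$, so in (i) we may take $x=0$. Large $\omega$ are then covered by (C). An equality $|f(i\omega)|=1$ with $\omega\ne0$ would extend to all multiples of $\omega$ and contradict (C).

For (ii), choose such a sequence with $u_n$ convergent and $\omega_n=\omega'_{n+1}-\omega'_n\to\infty$. Then $e^{-i\omega_n\eta}\to1$ in probability, and dominated convergence applies. ∎

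## 2 Relaxation rate and the resolvent sequence

For $\Re s>-\alpha$ define a matrix $L(s)$, acting on vectors $(u_0,\dots,u_N)$, by
$$(Lu)_0=(s+\mu)u_0-\mu\,\mathbf Eu_{\min(\varkappa,N)},$$
$$(Lu)_r=u_r-\sum_{j\ge0}f_j(s)\,\mathbf Eu_{(\min(r+j,N)-\delta)^+},\qquad 1\le r\le N .$$
Deleting row and column $0$ leaves a matrix that we write as $I-M(s)$. Let $\hat p(s)$ be the matrix of Laplace transforms of the $p_{ri}$. Conditioning on the first arrival when $r=0$, and on the first service cycle otherwise, gives
$$L(s)\hat p(s)=H(s),\qquad \Re s>0.\tag{1}$$
Here $H_{00}=1$, the other entries of row and column $0$ vanish, and
$$H_{ri}(s)=\int_0^\infty e^{-st}\,\mathbf P[\eta>t]\,\mathbf P[\min(r+\Pi(t),N)=i]\,dt,\qquad r,i\ge1 .$$
The rows of $L(0)$ sum to zero, so $\det L(0)=0$. For $\Re s>0$ the matrix $L(s)$ is strictly diagonally dominant, hence invertible.

**Theorem 1.** *Fix $B$.*

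(i) *If $0<\gamma<\alpha$ and $0$ is the only zero of $\det L$ in $\Re s>-\gamma$, then $\gamma_B\ge\gamma$.*

(ii) *Let $\det L(s_0)=0$, $s_0\ne0$, $\Re s_0>-\alpha$. If $\Re s_0>-\mu$, or $s_0$ is real, or $\det(I-M(s_0))\ne0$, then $\gamma_B\le-\Re s_0$.*

(iii) *If (C) fails, $\det(I-M(s_0))=0$ and $\Re s_0>-\min(\alpha,\mu)$, then $\gamma_B\le-\Re s_0$.*

*Proof.* We begin with (ii). Suppose that $\gamma_B>-\Re s_0$. Then $\hat p$ continues holomorphically to $s_0$, and (1) holds there. A row vector $\ell\ne0$ with $\ell L(s_0)=0$ therefore satisfies $\ell H(s_0)=0$. Column $0$ gives $\ell_0=0$, so $I-M(s_0)$ is singular. This settles the third case.

The matrix $H$ is upper triangular, and $H_{rr}(s)=g(s+\mu)$ for $1\le r\le B$, where
$$g(\xi)=\int_0^\infty e^{-\xi t}\,\mathbf P[\eta>t]\,dt=\frac{1-f(\xi)}{\xi}.$$
In the first two cases $g(s_0+\mu)\ne0$, and so $\ell_1=\dots=\ell_B=0$. Since $L_{NN}=1$, also $\ell_N=0$, a contradiction.

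For the other two parts we use the following observation.

(†) *Let $|\omega_n|\to\infty$, $s_n\to s_0$, $\Re s_0>-\alpha$ and $\det(I-M(s_n+i\omega_n))\to0$. Then, along a subsequence, $\det L$ has zeros of the form $s_0+i\omega_n+o(1)$.*

Indeed, $\det L(s)=s\det(I-M(s))+O(1)$ in every closed half-plane contained in $\Re s>-\alpha$. By Montel's theorem, $\det(I-M(s+i\omega_n))$ and $\det L(s+i\omega_n)/(i\omega_n)$ have a common locally uniform limit along a subsequence. This limit vanishes at $s_0$, while its modulus at $s=1$ is at least $(1-f(1))^N$. Hurwitz's theorem gives (†).

Part (iii) follows from Lemma 2(ii), (†) and (ii).

To prove (i), take $0<\gamma'<\gamma$. By (†), the matrix $(I-M(s))^{-1}$ is bounded for large $|s|$ in the strip $-\gamma'\le\Re s\le1$. Integration by parts gives $H_{ri}(s)=O(1/|s|)$ there for $r\ge1$. Eliminating rows $1,\dots,N$ in (1) yields first $\hat p_{0i}(s)=O(1/|s|)$ and then $\hat p(s)=O(1/|s|)$.

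We finish with a smoothing argument of the kind used in renewal theory [10]. Let $P(t)=\sum_{j\le i}(p_{rj}(t)-p_j)$ for $t\ge0$, and $P(t)=0$ for $t<0$. Its transform $\hat P$ is meromorphic in $\Re s>-\gamma$, with $0$ as the only possible pole. There is no pole at $0$, since $P(t)\to0$.

For $0<\varepsilon\le1$ the average $P_\varepsilon(t)=\varepsilon^{-1}\int_{t-\varepsilon}^tP(u)\,du$ has transform $\hat P(s)(1-e^{-\varepsilon s})/(\varepsilon s)$. Moving the inversion contour to $\Re s=-\gamma'$ gives
$$|P_\varepsilon(t)|\le \mathrm{const}\,(1+\log(1/\varepsilon))\,e^{-\gamma't}.$$
The number of customers grows only at arrivals, so $P(t+u)\ge P(t)-\mu u$ for $t,u\ge0$. Hence
$$P_\varepsilon(t)-\mu\varepsilon\le P(t)\le P_\varepsilon(t+\varepsilon)+\mu\varepsilon,\qquad t\ge1.$$
Taking $\varepsilon=e^{-\gamma't}$ yields $P(t)=O(te^{-\gamma't})$, which proves (i). ∎

The next lemma restricts the zeros that lie away from the origin.

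**Lemma 3.**

(i) *Under (C), for every $\varepsilon>0$ there is $\varepsilon'>0$ such that $\det L(s)\ne0$ for $\Re s\ge-\varepsilon'$, $|s|\ge\varepsilon$. The number $\varepsilon'$ can be chosen independently of $B$ and locally uniformly in $\mu$.*

(ii) *Let $0<\gamma<\alpha$, and let $\det(I-M)$ have no zero on $[-\gamma,0]$. Then every zero of $\det L$ in $\Re s\ge-\gamma$ satisfies*
$$|s+\mu|\le\mu+\left|\frac{\det L(-\gamma)}{\det(I-M(-\gamma))}\right| .$$

*Proof.* (i) We may assume $x=\Re s\le0$. We have
$$\sum_j|f_j(s)|\le f(x)-f(x+\mu)+|f(s+\mu)|.$$
The right side is continuous in $(x,\mu)$ uniformly in $\Im s$. By Lemma 2(i) it is less than $1$ for $|\Im s|\ge\varepsilon/2$ and $|x|$ small. Also $|s+\mu|>\mu$ when $\varepsilon'<\varepsilon^2/(2\mu)$. So $L(s)$ is strictly diagonally dominant.

(ii) For real $x$ the spectral radius of the nonnegative matrix $M(x)$ is an eigenvalue. It is continuous in $x$ and at most $1$ at $x=0$, so it is less than $1$ at $x=-\gamma$. For $\Re s\geq-\gamma$ the Schur complement is
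$$\frac{\det L(s)}{\det(I-M(s))}=s+\mu-\mu b(s),$$
where $b$ is the transform of the busy period. The Neumann series for $(I-M)^{-1}$ gives $|b(s)|\le b(-\gamma)$. At a zero of $\det L$ we thus have $|s+\mu|\le\mu b(-\gamma)$, and the claim follows. ∎

We now compute the determinants. When $\varphi(s+\mu)=D(s,0)\ne0$, define
$$\sum_{n\ge0}\theta^nG_n(s)=\frac1{1-\theta}\left(1+\frac{\theta(1-\varphi(s))}{D(s,\theta)}\right),\qquad U_n=\sum_{j\ge0}f_jG_{(n-j)^+},\tag{2}$$
$$\Psi_B(s)=(s+\mu)G_B-\mu\,\mathbf EU_{(N-\varkappa)^+}.$$
In the notation of [6], $U_n=f+(1-f)S^s_{n-1}(0)$, where $S^s_n$ are the partial sums of the resolvent sequence. The ratio $U_{N-r}/G_B$ is the transform of the busy period started by $r$ customers [6, Corollary 1]. Put also
$$A(\theta)=\frac{\theta-\lambda}{1-\lambda}\,\frac{a(\theta)}{\theta},\qquad \Delta(s,\theta)=s+\mu-\mu A(\theta),\qquad C(s,\theta)=\frac{\varphi(s)-1}{(1-\theta)D_\theta(s,\theta)},$$
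where $D_\theta=\partial D/\partial\theta$.

**Lemma 4.**

(i) *We have $\det(I-M(s))=\varphi(s+\mu)^BG_B(s)$ and $\det L(s)=\varphi(s+\mu)^B\Psi_B(s)$.*

(ii) *Let $R\ne1$ be smaller than the radius of convergence of $a$. Let $s$ range over a set on which $\Re s$ and $\Re s-k(R)$ exceed a constant greater than $-\alpha$, and on which $|D(s,\theta)|$ is bounded away from zero for $|\theta|=R$. Suppose that the zeros $\theta_j$ of $D(s,\cdot)$ in $|\theta|<R$ are simple and differ from $0$ and $1$. Then, with $C_j=C(s,\theta_j)$ and uniformly in $s$ and $B$,*
$$G_B=\sum_jC_j\theta_j^{-B}+O(R^{-B}),$$
$$\Psi_B=\sum_jC_j\Delta(s,\theta_j)\theta_j^{-B}+O\Big(\big(1+|s|+\sum_j|C_j|\big)R^{-B}\Big).$$

*Proof.* (i) By (2), $D(s,\theta)\sum_n\theta^n(G_n-1)=(1-\varphi(s))\theta/(1-\theta)$. Comparing coefficients gives
$$G_0=1,\qquad G_{n-1}=\lambda G_n+(1-\lambda)U_n,\quad n\ge1.\tag{3}$$
Index the coordinates by $n=N-r\in\{0,\dots,B\}$. Let $(Su)_n=u_{n+1}$ for $n<B$, $(Su)_B=0$, and $(Tu)_n=\sum_jf_ju_{(n-j)^+}$. Then $M=TZ$ with $Z=(1-\lambda)(I-\lambda S)^{-1}S$, so
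$$\det(I-M)=\det(I-ZT)=\det\big(I-\lambda S-(1-\lambda)ST\big).$$
The last matrix has $-\varphi(s+\mu)$ on its superdiagonal and zeros above it. By (3) it maps $(G_0,\dots,G_B)$ to $(0,\dots,0,G_B)$. Cramer's rule for the first coordinate gives the first formula.

Next put $u_0=G_B$ and $u_r=U_{N-r}$ for $r\geq1$. Iterating (3) gives $\mathbf Eu_{(N-n-\delta)^+}=G_n$ for $0\le n\le B$. Hence $Lu=(\Psi_B,0,\dots,0)$, and Cramer's rule gives $G_B\det L=\Psi_B\det(I-M)$. Since $G_B(0)=1$, the second formula follows by analytic continuation.

(ii) Since $D(s,1)=\varphi(s)-1$, the function in (2) has no pole at $\theta=1$ when $R>1$. The residue theorem gives $G_n=\sum_jC_j\theta_j^{-n}+O(R^{-n})$. By (3),
$$U_n=\sum_jC_j\frac{\theta_j-\lambda}{1-\lambda}\,\theta_j^{-n}+O(R^{-n}),\qquad n\ge1 .$$
For $n\le0$ the same sum differs from $U_0=f$ by $O(1+R^{-n}\sum_j|C_j|)$. Put $n=N-\varkappa$, take expectations, and use $\mathbf P[\varkappa\ge N]=O(R^{-B})$. ∎

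## 3 The system in heavy traffic

In this section the laws of $\varkappa,\eta,\delta$ are fixed, and $\mu$ depends on $B$. Let $\mu_0$ be the value for which $\rho=1$. At $\mu_0$ we have $\theta_*=1$ and $\gamma_*=0$, and $\sigma_*^2$ equals the variance parameter of [6],
$$\sigma^2=\mu_0\left[\mathbf E\varkappa(\varkappa-1)+\frac{\mathbf E\varkappa\,\mathbf E\eta^2}{(1-\lambda)(\mathbf E\eta)^2}\right].$$
For $v\in\mathbb R$ define the entire function
$$\mathcal G(u)=e^v\Big(\cosh w-v\,\frac{\sinh w}{w}\Big),\qquad w^2=v^2+2u/\sigma^2 .$$
Put $\Lambda_1=\sigma^2(v^2+\pi^2)/2$, and let $-\Lambda_0$ be the largest negative zero of $\mathcal G$. Since $\mathcal G(0)=1$ and $\mathcal G(-\Lambda_1)=-e^v$, we have $0<\Lambda_0<\Lambda_1$.

These constants belong to the Wiener process on $[0,1]$ with drift $v\sigma^2$ and variance $\sigma^2$. The number $\Lambda_1$ is its spectral gap when both ends reflect. The number $\Lambda_0$ is its decay rate when it is reflected at $1$ and killed at $0$.

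**Theorem 2.** *Let $B(\rho-1)/((1-\lambda)\mathbf E\eta)\to v\sigma^2$ as $B\to\infty$.*

(i) *If (C) holds, then $B^2\gamma_B\to\Lambda_1$.*

(ii) *If (C) fails, then $B^2\gamma_B\to\Lambda_0$.*

*In particular, for $\rho=1$ the limits are $\pi^2\sigma^2/2$ and $\pi^2\sigma^2/8$ respectively.*

*Proof.* Taylor's formula for $\psi$ gives
$$B\log\theta_*\to-v,\qquad B^2\gamma_*\to\sigma^2v^2/2,\qquad\sigma_*\to\sigma .$$
By continuity and Rouché's theorem, the constants $\varepsilon,R,R_1$ of Lemma 1(ii) can be chosen the same for all $\mu$ near $\mu_0$. We take $\varepsilon$ small and write $s=s(z)$, $\theta_\pm=\theta(\pm z)$. For large $B$ the image of $|z|\le\varepsilon$ under $s(z)$ contains a fixed disc $|s|\le\varepsilon_1$, and Lemma 4(ii) applies uniformly on the circle $|z|=\varepsilon$.

*Zeros of $\Psi_B$ near the origin.* The function
$$V(z)=\frac{z\,\Delta(s,\theta_+)}{(1-\theta_+)D_\theta(s,\theta_+)}$$
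is holomorphic and bounded away from $0$ and $\infty$ in $|z|\le\varepsilon$. Indeed, $D_\theta(s,\theta_+)$ has a simple zero at $z=0$, and $\Delta(\psi(\theta),\theta)$ vanishes at $\theta=1$ with derivative $\psi'(1)-\mu A'(1)\to-\mu_0A'(1)<0$. On $|z|=\varepsilon$, Lemma 4(ii) gives
$$\frac{\Psi_B(s)}{\varphi(s)-1}=\frac{V(z)\theta_+^{-B}-V(-z)\theta_-^{-B}}{z}+O(R^{-B}).$$
Both fractions are holomorphic in the disc, the left one because $\Psi_B(0)=0$. So the estimate holds for all $|z|\le\varepsilon$.

Write $\log V(z)-B\log\theta(z)=Y(z)-X(z)$ with $Y$ even and $X$ odd. Then
$$X(z)=Bz\big(1+O(|z|^2)+O(1/B)\big),\qquad |e^{Y(z)}|\ge\mathrm{const}\cdot R_1^{-B}.$$
With $q=R_1/R<1$ we obtain
$$\Psi_B(s)=2(1-\varphi(s))\,e^{Y(z)}\left[\frac{\sinh X(z)}{z}+O(q^B)\right].\tag{4}$$
The bracket does not vanish at $z=0$. If it vanishes at some $z\ne0$, then $X(z)=i\pi n+O(|z|q^B)$ for an integer $n$, that is,
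$$Bz\big(1+O(|z|^2)+O(1/B)\big)=i\pi n .$$
This forces $n\ne0$. If $|z|\le B^{-1/2}$, it gives $z^2=-(\pi n/B)^2(1+O(1/B))$. Otherwise it gives $\Re z^2\le-|z|^2/2\le-1/(2B)$. Hence
$$\Psi_B(s)=0,\quad 0<|s|\le\varepsilon_1\quad\Longrightarrow\quad B^2\,\Re s\le-\Lambda_1+o(1).\tag{5}$$
For $z=w/B$ the bracket in (4), divided by $B$, tends locally uniformly to $\sinh w/w$. By Hurwitz's theorem $\Psi_B$ has a zero with $B^2s\to-\Lambda_1$.

Under (C), Lemma 3(i) excludes zeros with $|s|\ge\varepsilon_1$ from a half-plane $\Re s\ge-\varepsilon'$ that does not depend on $B$. Parts (i) and (ii) of Theorem 1 now prove (i).

*Zeros of $G_B$.* Write $D(s,\theta)=(\theta-\theta_+)(\theta-\theta_-)\hat D(s,\theta)$. By the maximum principle $\hat D$ is uniformly bounded away from $0$ and $\infty$ on $|\theta|\le R$. Since $\varphi(s)-1=D(s,1)$,
$$C(s,\theta_\pm)=\frac{1-\theta_\mp}{\theta_\pm-\theta_\mp}\cdot\frac{\hat D(s,1)}{\hat D(s,\theta_\pm)} .$$
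The sum $\sum_\pm C(s,\theta_\pm)\theta_\pm^{-B}$ is even in $z$ and has at most a simple pole at $0$, so it is holomorphic. The estimate for $G_B$ in Lemma 4(ii) therefore also extends to $|z|\le\varepsilon$.

For $z=w/B$, $w\ne0$, we have $B(\theta_\pm-1)\to-v\pm w$. Thus $C(s,\theta_\pm)\to(w\pm v)/(2w)$ and $\theta_\pm^{-B}\to e^{v\mp w}$. Together with (4), this shows that, locally uniformly in $u\in\mathbb C$,
$$G_B(u/B^2)\to\mathcal G(u),\qquad \Psi_B(u/B^2)=O(1/B).\tag{6}$$

Now let (C) fail. By (6), $G_B$ has a zero with $B^2s\to-\Lambda_0$. Theorem 1(iii) gives $\limsup B^2\gamma_B\le\Lambda_0$.

Conversely, let $0<x<\Lambda_0$. By (6) and Lemma 3(ii), every zero of $\det L$ with $\Re s\ge-x/B^2$ satisfies $|s+\mu|\le\mu+O(1/B)$. Hence $|s|^2=O(1/B)$, and (5) forces $s=0$ for large $B$. Theorem 1(i) gives $B^2\gamma_B\ge x$. ∎

## 4 Underloaded and overloaded systems

In this section all parameters except $B$ are fixed, and $\rho\ne1$. Write $C(s)=C(s,c(s))$ and $\Delta(s)=\Delta(s,c(s))$.

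### 4.1 Limit of the relaxation rate

Define
$$\gamma_\infty=\sup\{\gamma\le\gamma_*:\ \Delta(s)\ne0\ \text{ for }s\ne0,\ \Re s>-\gamma\},$$
$$\gamma_{\rm ren}=\sup\{\gamma\le\alpha:\ f(s)\ne1\ \text{ for }s\ne0,\ \Re s>-\gamma\}.$$
The second number depends only on the renewal process of service completions.

**Theorem 3.**

(i) *If $\rho<1$ and (S) holds, then $\gamma_B\to\gamma_\infty>0$. If moreover $\lambda\le1/2$, then $\gamma_\infty=\gamma_*$.*

(ii) *If $\rho>1$, then $\liminf\gamma_B\ge\min(\gamma_*,\gamma_{\rm ren})$. This minimum is positive if and only if (C) holds. If it is smaller than $\alpha$, then $\gamma_B\to\min(\gamma_*,\gamma_{\rm ren})$.*

*Proof.* Let $0<\gamma<\min(\alpha,\gamma_*)$ and $\Re s\ge-\gamma$. Put $\xi=s-k(c(s))$, so that
$$\Re\xi>\xi_*,\qquad A(c(s))=f(\xi)\,\mathbf Ec(s)^{\varkappa-1},\qquad \Delta(s)=s+O(1).$$
We first describe $C$ and $\Delta$ in the two cases.

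Let $\rho>1$. By Lemma 1(i), $|C(s)|$ lies between two positive multiples of $|1-f(s)|$. Here $\xi_*>0$, so $\gamma_*<\mu$ and $f(\xi_*)\le\theta_*$. Hence $|A(c(s))|\le a(\theta_*)$ and
$$\Re\Delta(s)\ge\Re s-k(\theta_*)>\xi_*>0 .$$
Under (C), Lemma 2(i) and the uniform continuity of $f$ give $\gamma_{\rm ren}>0$. If (C) fails, Lemma 2(ii) and Hurwitz's theorem give roots $i\omega_n+o(1)$ of $f=1$, so $\gamma_{\rm ren}=0$.

Let $\rho<1$. Then $\gamma_*<|\xi_*|<\alpha$, and $C(s)=\tilde D(s,1)/\tilde D(s,c(s))$ is bounded away from $0$ and $\infty$. We have $c(0)=1$, $\Delta(0)=0$ and $\Delta'(0)=1-\mu A'(1)/\psi'(1)>0$. Rouché's theorem on the unit circle and continuity give $|c(s)|\le1$ for $\Re s\ge0$. Thus $|A(c(s))|\le1$ there, and $\Delta$ has no other zero in $\Re s\ge0$. Since $\Delta$ has finitely many zeros in $\Re s\ge-\gamma$, we get $\gamma_\infty>0$. Further,
$$\Delta(s)=\xi\big(1+\lambda\mu\,g(\xi)\,\mathbf Ec(s)^{\varkappa-1}\big),\qquad |g(\xi)|\le g(\xi_*)=\frac{\theta_*-1}{(1-\lambda)|\xi_*|},$$
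and $|\xi_*|>k(\theta_*)\ge\mu(\theta_*-1)\mathbf E\theta_*^{\varkappa-1}$. So the second factor of $\Delta$ cannot vanish if $\lambda\le1/2$. The equality $\xi=0$ implies $c(s)=1$ and $s=0$. Hence $\gamma_\infty=\gamma_*$ for such $\lambda$.

Let $\Gamma=\gamma_\infty$ if $\rho<1$, and $\Gamma=\min(\gamma_*,\gamma_{\rm ren})$ if $\rho>1$. In both cases $C\Delta$ has a simple zero at $0$ and no other zero in $\Re s>-\Gamma$. Lemma 4(ii) with $R=\theta_*$ gives, uniformly in $\Re s\ge-\gamma$,
$$c(s)^BG_B=C(s)+O(q^B),\qquad c(s)^B\Psi_B=C(s)\Delta(s)+O\big((1+|s|)q^B\big).\tag{7}$$
Since $\varphi(s+\mu)=-c(s)\tilde D(s,0)$, the left sides are holomorphic and have the same zeros as $\det(I-M)$ and $\det L$ respectively. In particular, (7) extends by continuity to the isolated points where $c(s)\in\{0,1\}$.

*Lower bound.* Let $0<\gamma<\Gamma$. Outside a small disc about $0$ we have $|C\Delta|\ge\mathrm{const}\,(1+|s|)$ on $\Re s\ge-\gamma$. For $\rho>1$ this uses the fact that $|1-f|$ is bounded away from zero there. Indeed, if $f(s_n)\to1$, the theorems of Montel and Hurwitz would give roots of $f=1$ at $s_n+o(1)$, as in (†).

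By (7) and Rouché's theorem, for large $B$ the function $\det L$ has exactly one zero in $\Re s\ge-\gamma$, namely $0$. Theorem 1(i) gives $\liminf\gamma_B\ge\Gamma$.

*Upper bound when $\Gamma<\min(\alpha,\gamma_*)$.* The function $C\Delta$ has zeros $s_0\ne0$ with $-\Re s_0$ arbitrarily close to $\Gamma$. By (7) each of them is a limit of zeros of $\det L$. Theorem 1(ii) applies to these zeros: for $\rho>1$ because $\gamma_*<\mu$, and for $\rho<1$ because $\det(I-M)\ne0$ there by (7).

*Upper bound when $\Gamma=\gamma_*<\alpha$.* Here zeros arise from two roots of equal modulus, as in the theory of Toeplitz spectra [9]. In the notation of Lemma 1(ii), let
$$W(z)=C(s(z),\theta(z))\,\Delta(s(z),\theta(z)).$$
For small $\varepsilon$ it is finite and nonzero on $0<|z|\le\varepsilon$, because $\varphi(-\gamma_*)\ne1$ and $A'(\theta_*)>0$. Both $W$ and $\theta$ are real for real $z$. For $y\in[\varepsilon/2,\varepsilon]$, Lemma 4(ii) therefore gives
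$$\Psi_B(s(iy))=2\,\Re\big(W(iy)\,\theta(iy)^{-B}\big)+O(R^{-B}).$$
Here $|\theta(iy)|\le R_1<R$ and $\arg\theta(iy)=y+O(y^3)$. So the real function on the left changes sign when $B$ is large. Theorem 1(ii) gives $\limsup\gamma_B\le\gamma_*+\sigma_*^2\varepsilon^2/2$, and $\varepsilon$ is arbitrarily small. ∎

### 4.2 Overload without Cramér's condition

Let $h$ be the largest positive number such that $\eta\in h\mathbb Z$ almost surely, and put $h=0$ if there is no such number.

**Theorem 4.** *Let $\rho>1$ and let (C) fail. Put*
$$c=c(0)\in(\lambda,1),\qquad \nu=\mu(1-A(c)),\qquad \beta_B=\frac{(1-c)\,|D_\theta(0,c)|}{(1-\lambda)\mathbf E\eta}\,c^B .$$
*Then, as $B\to\infty$,*
$$\gamma_B\sim\frac{\beta_B}{1+(\nu h/2\pi)^2}.$$

*Proof.* Put $\chi=(1+(\nu h/2\pi)^2)^{-1}$. The function $D(0,\cdot)$ is strictly convex and vanishes at $c$ and $1$, so $D_\theta(0,c)<0$. Hence $\beta_B=c^B/C'(0)$.

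In a fixed small disc about $0$ let $y=C(s)c(s)^{-B}$. By Lemma 4(ii), the holomorphic functions $G_B-1-y$ and $\Psi_B-y\Delta(s)$ are $O(\theta_*^{-B})$ there. They vanish at $s=0$, so by Schwarz's lemma they are $O(|s|\theta_*^{-B})$. Since $C$ has a simple zero at $0$, this gives
$$G_B=1+y\,(1+O(q^B)),\qquad \Psi_B=y\,(\Delta(s)+O(q^B)).\tag{8}$$
For $s=w\beta_B$ we have $y\to w$, because $B\beta_B\to0$. Thus, locally uniformly in $w$,
$$G_B(w\beta_B)\to1+w,\qquad\Psi_B(w\beta_B)\to\nu w.\tag{9}$$
If $h>0$ and $\omega\in(2\pi/h)\mathbb Z$, then all $f_j$, $G_n$ and $U_n$ have period $i\omega$. Consequently
$$\Psi_B(s+i\omega)=\Psi_B(s)+i\omega\,G_B(s).\tag{10}$$

*Upper bound.* By (9), $G_B$ has a zero $-(1+o(1))\beta_B$. Theorem 1(iii) gives $\gamma_B\le(1+o(1))\beta_B$, which is the required bound for $h=0$.

For $h>0$ take $\omega=2\pi/h$. By (9) and (10), $\Psi_B(i\omega+w\beta_B)\to\nu w+i\omega(1+w)$. The limit vanishes at
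$$w_\omega=-\frac{i\omega}{\nu+i\omega},\qquad\text{where}\quad \Re w_\omega=-\frac{\omega^2}{\nu^2+\omega^2}=-\chi .$$
Hurwitz's theorem and Theorem 1(ii) give $\gamma_B\le(\chi+o(1))\beta_B$.

*Lower bound.* Fix $0<x<\chi$. Suppose that for infinitely many $B$ there is a zero $s_B\ne0$ of $\det L$ with $\Re s_B\ge-x\beta_B$. Since $x<1$, relation (9) and Lemma 3(ii) show that the $s_B$ are bounded. Along a subsequence $s_B\to i\omega$ for some real $\omega$.

By (7), $C(i\omega)\Delta(i\omega)=0$, so $f(i\omega)=1$. By (8), $\omega\ne0$. Hence $h>0$ and $\omega$ is a nonzero multiple of $2\pi/h$.

Put $s_B'=s_B-i\omega\to0$, and evaluate $y$ at $s'_B$. Relations (8) and (10) give $y(\nu+i\omega+o(1))=-i\omega$, so $y\to w_\omega$. In particular $s_B'=O(\theta_*^B)$. Therefore $c(s_B')^B\sim c^B$ and $s_B'/\beta_B\to w_\omega$. But $\Re w_\omega\le-\chi<-x$, a contradiction. Theorem 1(i) now gives $\gamma_B\ge x\beta_B$ for large $B$. ∎

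## 5 The $\mathrm{M}|\mathrm{G}|1|\mathrm{B}$ system

Let $\varkappa=\delta=1$ and $\mathbf E\eta=1$, so that $\mu=\rho$ and $\sigma^2=\mathbf E\eta^2$. The following statements are obtained by substitution in Theorems 2–4.

**Corollary 1.** *Let $\eta\equiv1$.*

(i) *If $\rho<1$, then $\gamma_B\to\rho-1-\log\rho$.*

(ii) *If $\rho=1$, then $\gamma_B\sim\pi^2/(8B^2)$.*

(iii) *If $\rho>1$ and $c\in(0,1)$ solves $c=e^{-\rho(1-c)}$, then*
$$\gamma_B\sim\frac{(1-c)(1-\rho c)}{1+\rho^2(1-c)^2/(4\pi^2)}\;c^B .$$

**Corollary 2.** *Let $\eta$ have the Erlang distribution of order $n$ with mean one.*

(i) *If $\rho=1$, then $\gamma_B\sim(1+1/n)\,\pi^2/(2B^2)$.*

(ii) *If $\rho>1$ and $n\ge5$, then*
$$\gamma_B\to\min\Big\{\rho+n-(n+1)\rho^{1/(n+1)},\ \ n\big(1-\cos(2\pi/n)\big)\Big\}.$$

As $n\to\infty$ the Erlang law tends to the deterministic one. Yet at $\rho=1$ the constant $\lim_BB^2\gamma_B$ tends to $\pi^2/2$, four times its value for deterministic service.

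**Remark 1.** The mechanism is easiest to see for $\eta\equiv1$. During a busy period departures keep their phase modulo $1$, and only an idle period can shift it. The phase is therefore forgotten on the time scale of hitting the empty state. This explains why the killed Wiener process appears in Theorem 2(ii).

In overload the resulting error is of order one. Start from a full buffer. At a positive integer time $t$ the buffer cannot be full unless the first busy period has ended. This busy period has transform $U_0/G_B$, so by (9) its length multiplied by $\beta_B$ converges in law to a standard exponential variable. Balance of arrivals and departures gives $p_N\ge1-1/\rho$. Hence
$$|p_{NN}(t)-p_N|\ge1-1/\rho-o(1)\qquad\text{for positive integers }t=o(1/\beta_B).$$

**Remark 2.** The theorems determine the exponential rate, not its prefactor. When (C) fails and $h=0$, the slowest modes found above have high frequencies, and we do not estimate their amplitudes.
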